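\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\cQ{\mathcal Q}
\newcommand\cR{\mathcal R}
\newcommand\cH{\mathcal H}
\newcommand\ve{\varepsilon}
\newcommand\wh{\widehat}
\newcommand\wt{\widetilde}
\newcommand\ov{\overline}
\newcommand\E{\mathbf E}
\newcommand\HH{\mathbf H}
\newcommand\Chi{\mathbf 1}
\newcommand\Var{\mathrm{Var}}
\newcommand\sgn{\mathrm{sgn}}
\renewcommand\d{\mathrm d}

\title{Non-parametric estimation in a semimartingale regression model:
minimax risk under a L\'evy bound on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
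A periodic function is observed over $n$ periods in a centred semimartingale
noise. The volatility and the jump intensity are bounded by those of a centred
square integrable L\'evy process $L$, the mean intensity is constant in time,
and the drift and the intensity are weakly correlated between periods. For
every $L$ and every trigonometric ellipsoid with semi-axes decreasing to zero,
we find the order of the minimax quadratic risk: the cost of $N$ coefficients
is $(N\,\E|L_{1/N}|)^2/n$. The lower bound holds for one fixed noise of known
distribution. For a pure jump process $L$ of index $1<\alpha<2$ and Sobolev
smoothness $k$, the rate is $n^{-k\alpha/(k\alpha+\alpha-1)}$. If the truncated
variance of $L$ varies slowly at zero, we also obtain the exact constant on
Sobolev balls. A model selection procedure attains the Sobolev bounds
adaptively, up to an additive term of order $(\ln\ln n)^5/n$.
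\end{abstract}

\noindent{\sl Keywords}: Non-parametric regression; Semimartingale noise; Small
jumps; Minimax risk; Pinsker constant; Model selection.

\medskip
\noindent{\sl AMS Subject Classifications}: Primary: 62G08; Secondary: 62C20,
60G51

\section{Introduction}

Let the observed process obey the equation
\begin{equation}\label{model}
\d y_t=S(t)\,\d t+\d\xi_t\,,\qquad 0\le t\le n\,,\qquad y_0=0\,,
\end{equation}
in which $n$ is an integer and the unknown function $S\in\mathcal L_2[0,1]$ is
extended with period one. The noise is an It\^o semimartingale in some
filtration,
\begin{equation}\label{noise}
\xi_t=\int_0^t b_s\,\d s+\xi^c_t+\int_0^t\!\!\int x\,
\bigl(\mu(\d s,\d x)-F_s(\d x)\,\d s\bigr)\,.
\end{equation}
Here $\xi^c$ is a continuous martingale with $\d\langle\xi^c\rangle_t=c_t\,\d t$,
$\mu$ is the jump measure and $F_t$ is its random intensity. We write
$F(g)=\int g\,\d F$.

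Fix $\varrho\ge0$, $\tau\ge1$ and a L\'evy measure $\Pi$ such that
$$
0<\sigma^*:=\varrho^2+\int x^2\,\Pi(\d x)<\infty\,.
$$
Let $\cQ=\cQ(\varrho,\Pi,\tau)$ be the family of distributions of the processes
\eqref{noise} with the following properties.

\medskip
\noindent$\HH_1)$ {\it $c_t\le\varrho^2$ and $F_t\le\Pi$.}

\smallskip
\noindent$\HH_2)$ {\it $\E b_t=0$, and the measure $\E F_t$ does not depend on $t$.}

\smallskip
\noindent$\HH_3)$ {\it For all $u\ge0$, $m\ge1$ and $g\in\mathcal L_1(\Pi)$,}
$$
\Var\sum_{i=0}^{m-1}b_{u+i}\le\tau\sigma^*m\,,\qquad
\Var\sum_{i=0}^{m-1}F_{u+i}(g)\le\tau m\,\Pi(|g|)^2\,.
$$

With suitable parameters, $\cQ$ contains the sum of a Brownian motion and a
compound Poisson process considered in \cite{KP1}, and the Ornstein--Uhlenbeck
noise of \cite{KP2}. It also contains any martingale satisfying $\HH_1)$ whose
intensity is stationary and strongly mixing with summable coefficients.

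With $\|\cdot\|$ the norm of $\mathcal L_2[0,1]$, the risk of an estimate and
the robust minimax risk on a set $\Theta$ are
$$
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2\,,\qquad
\cR^*_n(\Theta)=\inf_{\wh S}\ \sup_{Q\in\cQ}\ \sup_{S\in\Theta}\cR_Q(\wh S,S)\,.
$$

Konev and Pergamenshchikov \cite{KP1} proved sharp oracle inequalities for
weighted least squares estimates in the model \eqref{model}. Such inequalities
lead to robust efficiency on Sobolev balls of order $k$; see \cite{KP2}, and
\cite{BBP}, \cite{BCP} for semi-Markov and L\'evy noise. In that theory the
noise acts through its total variance $\sigma^*$. Estimating $N$ coefficients
costs $\sigma^*N/n$, and the risk has Pinsker's \cite{Pi} order
$n^{-2k/(2k+1)}$. This is optimal for a family containing a Brownian motion of
variance $\sigma^*$. It leaves open how much the jumps themselves cost.

A continuous record displays every jump, so one may try to delete them. Jump
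filtering is well established in volatility estimation (Mancini \cite{Ma}) and
in parametric drift estimation (Gloter, Loukianova and Mai \cite{GLM}). If the
noise in \eqref{model} is a L\'evy process, the deleted jumps leave behind a
constant drift, which affects only the mean value of $S$. This suggests that a
pure jump noise should allow the rate $1/n$.

We show that, for a semimartingale, neither answer is correct in general.
Deleted jumps leave their random compensator in the record, where it is
confused with the signal. Let $L$ be the centred L\'evy process with Gaussian
variance $\varrho^2$ and L\'evy measure $\Pi$, and put
\begin{equation}\label{V}
V(N)=N\,\E|L_{1/N}|\,.
\end{equation}
This is the mean variation of $L$ along the partition of one period into $N$
equal parts. Our main result, Theorem~\ref{Th.2}, states that the minimax cost
of $N$ coefficients over $\cQ$ has the order $V^2(N)/n$. It needs no assumption
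on $\Pi$ beyond the second moment. For $\varrho=0$ and
$\Pi(|x|>\ve)\asymp\ve^{-\alpha}$, $1<\alpha<2$, it gives the rates
$n^{-k\alpha/(k\alpha+\alpha-1)}$, which fill the range between the two answers
above. Each weighted least squares estimate then loses a power of $n$, because
its risk under the noise $L$ equals its risk under white noise of level
$\sigma^*$.

The lower bound does not come from ignorance of the noise distribution. It
holds for a single martingale with stationary, exponentially mixing increments
and $\Pi/2\le F_t\le\Pi$, for all $n$ and all ellipsoids at once. In this
martingale the intensity of the jumps of each size is modulated on its own time
scale, so that a change of the signal can be absorbed by a change of the
intensity.

The closest result known to us is that of Jacod and Reiss \cite{JR}, who found
how a bound on the jump activity determines the minimax rate for integrated
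volatility. There the difficulty is caused by discrete sampling and disappears
for a continuous record. The scaling $N^{1-1/\alpha}$ also occurs in the
estimation of the constant drift of a discretely observed stable process
(Masuda \cite{Mas}).

Section~\ref{sec:Mo} describes the procedure and states the results. These
include an exact constant when the truncated variance of $L$ varies slowly, and
complements on regular intensities and discrete data. The proofs occupy
Section~\ref{sec:Pr}. Two auxiliary bounds are placed in the Appendix.

\section{Model selection}\label{sec:Mo}

We use the basis $\phi_1=1$, $\phi_{2l}(t)=\sqrt2\cos2\pi lt$,
$\phi_{2l+1}(t)=\sqrt2\sin2\pi lt$ and the coefficients $\theta_j=(S,\phi_j)$.
For $\ve>0$ put
$$
\sigma(\ve)=\varrho^2+\int_{|x|\le\ve}x^2\,\Pi(\d x)\,,\qquad
T(\ve)=\int_{|x|>\ve}|x|\,\Pi(\d x)\,,
$$
and remove from the record the jumps larger than $\ve$:
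$$
y^\ve_t=y_t-\sum_{s\le t}\Delta y_s\,\Chi_{\{|\Delta y_s|>\ve\}}\,.
$$
Given an integer $1\le n_1\le n$ and weights $0\le\gamma(j)\le1$ of finite
support, define
\begin{equation}\label{cand}
\wh S_{\gamma,\ve}=\frac{y_{n_1}}{n_1}+\sum_{j\ge2}\gamma(j)\,
\wh\theta_j(\ve)\,\phi_j\,,\qquad
\wh\theta_j(\ve)=\frac1{n_1}\int_0^{n_1}\phi_j\,\d y^\ve\,.
\end{equation}

We select the weights and the threshold together by the hold-out method (see,
for example, \cite{We}). Let $n\ge3$, $0<\rho\le1/2$, $n_2=\lceil\rho n\rceil$
and $n_1=n-n_2$. Let $\Gamma$ be a set of $\nu$ pairs $(\gamma,\ve)$ with
$\gamma(j)=0$ for $j>n$. The cost function is
$$
J_n(\gamma,\ve)=\sum_{j\ge2}\Bigl(\gamma^2(j)\,\wh\theta^{\,2}_j(\ve)
-2\gamma(j)\,\wh\theta_j(\ve)\,\wt\theta_j\Bigr)\,,\qquad
\wt\theta_j=\frac1{n_2}\int_{n_1}^n\phi_j\,\d y^1\,,
$$
where $y^1$ is $y^\ve$ with $\ve=1$. Denote by $\wh S_*$ the estimate
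\eqref{cand} at a minimizer of $J_n$ on $\Gamma$.

\begin{theorem}\label{Th.1}
For all $Q\in\cQ$ and $S\in\mathcal L_2[0,1]$,
$$
\cR_Q(\wh S_*,S)\le(1+\rho)\min_{(\gamma,\ve)\in\Gamma}
\cR_Q(\wh S_{\gamma,\ve},S)+C\,\frac{\tau(1+\sigma^*)^2\ln^2(2\nu)}{\rho^3\,n}\,,
$$
where $C$ is an absolute constant.
\end{theorem}

\subsection{Order of the minimax risk}

For a positive non-increasing sequence $d_j\to0$ put
\begin{equation}\label{ell}
\Theta=\Bigl\{S:\ \sum_{j\ge1}\frac{\theta_j^2}{d_j}\le1\Bigr\}\,,\qquad
\Psi_n(\Theta)=\max_{N\ge1}\ \min\Bigl(d_N\,,\ \frac{V^2(N)}n\Bigr)\,.
\end{equation}
The Sobolev ball $W^k_r$, with an integer $k\ge1$ and $r>0$, is the ellipsoid
with $d_j=r(\pi j)^{-2k}$. Let $\alpha^*(u)$ denote the strong mixing
coefficient between the increments of $\xi$ before time $t$ and after time
$t+u$, maximized over $t$.

\begin{theorem}\label{Th.2}
For every pair $(\varrho,\Pi)$ with $0<\sigma^*<\infty$ there is a distribution
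$Q_0\in\cQ(\varrho,\Pi,1)$ such that, for all $n\ge1$, $\tau\ge1$ and all
ellipsoids \eqref{ell},
\begin{equation}\label{main}
c\,\Psi_n(\Theta)\le\inf_{\wh S}\sup_{S\in\Theta}\cR_{Q_0}(\wh S,S)
\le\cR^*_n(\Theta)\le C\tau\Bigl(\Psi_n(\Theta)+\frac{\sigma^*}n\Bigr)\,,
\end{equation}
with absolute constants $c,C>0$. Under $Q_0$ the noise is a martingale with
stationary increments, $\alpha^*(u)\le e^{-u}$ and $\Pi/2\le F_t\le\Pi$.
\end{theorem}

Since $\Psi_n(\Theta)\ge\min(d_1,V^2(1)/n)$, it follows that
$\cR^*_n(\Theta)\asymp\Psi_n(\Theta)$ as $n\to\infty$. Here and below,
constants in asymptotic relations may depend on the fixed parameters of the
problem.

\begin{corollary}\label{Co.1}
For any ellipsoid \eqref{ell}, $\cR^*_n(\Theta)=O(1/n)$ if and only if
$\varrho=0$ and $\int|x|\,\Pi(\d x)<\infty$. If
\begin{equation}\label{stable}
\varrho=0\qquad\mbox{and}\qquad\Pi(|x|>\ve)\asymp\ve^{-\alpha}
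\quad\mbox{as }\ \ve\to0\,,
\end{equation}
then
$$
\cR^*_n(W^k_r)\asymp
\begin{cases}
n^{-1}\,,&0<\alpha<1\,,\\
n^{-1}\ln^2n\,,&\alpha=1\,,\\
n^{-k\alpha/(k\alpha+\alpha-1)}\,,&1<\alpha<2\,.
\end{cases}
$$
\end{corollary}

\subsection{Adaptation and the exact constant}

Take $\rho=1/(2+\ln\ln n)$. Let $\Gamma$ consist of all pairs formed from
Pinsker's weights $\gamma(j)=(1-(j/\omega)^\beta)_+$ and thresholds $\ve$ with
\begin{equation}\label{grid}
\beta\in\{1,\dots,\lceil1/\rho\rceil\}\,,\quad
\omega\in(1+\rho)^{\mathbb Z}\cap[1,n]\,,\quad
\ve\in2^{\mathbb Z}\cap[n^{-2},n]\,.
\end{equation}
The resulting procedure uses none of the parameters $k,r,\varrho,\Pi,\tau$.

\begin{theorem}\label{Th.3}
Let $\wh S_*$ be based on \eqref{grid}.

{\rm(i)} For all $k,r,\varrho,\Pi,\tau$, uniformly in $Q\in\cQ$ and $S\in W^k_r$,
$$
\cR_Q(\wh S_*,S)=O\Bigl(\Psi_n(W^k_r)+\frac{(\ln\ln n)^5}n\Bigr)\,.
$$

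{\rm(ii)} Suppose that $\sigma(\ve)$ is positive and slowly varying as
$\ve\to0$. Let $\ve_n$ be the largest number $\ve=2^{-i}$, $i\ge0$, with
$n\ve^{4k+2}\le\sigma(\ve)^{2k+2}$, and put $\sigma_n=\sigma(\ve_n)$. Then
$\cR^*_n(W^k_r)$ and the maximal risk of $\wh S_*$ over $\cQ$ and $W^k_r$ are
both equivalent to
$$
P_n=\bigl((2k+1)r\bigr)^{\frac1{2k+1}}
\Bigl(\frac{k\,\sigma_n}{\pi(k+1)\,n}\Bigr)^{\frac{2k}{2k+1}}\,.
$$
\end{theorem}

\begin{remark}
Part (ii) applies whenever $\varrho>0$. Then $\sigma_n\to\varrho^2$, so the
jumps make no contribution to the constant. It also applies to some pure jump
bounds. For $\varrho=0$ and $\Pi(\d x)=|x|^{-3}\ln^{-2}(1/|x|)\,\d x$ on
$|x|<1/2$, one finds $\sigma_n\sim(8k+4)/\ln n$. Under \eqref{stable} we obtain
the order only, and part (i) gives adaptation without loss for $1\le\alpha<2$.
\end{remark}

\subsection{Regular intensities and discrete data}

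The intensity under $Q_0$ may be very rough in time. The effect persists, in a
weaker form, under the following restriction with $0<s\le1/2$.

\medskip
\noindent$\HH_4)$ {\it For all $u\ge0$, $m\ge1$, $0<h\le1$ and
$g\in\mathcal L_1(\Pi)$,}
$$
\Var\sum_{i=0}^{m-1}\bigl(F_{u+i+h}(g)-F_{u+i}(g)\bigr)
\le\tau m\,h^{2s}\,\Pi(|g|)^2\,.
$$

\begin{theorem}\label{Th.4}
Assume \eqref{stable} with $1<\alpha<2$, and suppose that
$\varkappa=2+2s-2(1+2s)/\alpha$ is not zero. Then the minimax risk on $W^k_r$
over the distributions in $\cQ$ satisfying $\HH_4)$ has the order
$n^{-2k/(2k+\max(\varkappa,0))}$.
\end{theorem}

The value $s=1/2$ corresponds to the regularity of a diffusion. In this case
the rate is parametric for $\alpha<4/3$ and slower for $\alpha>4/3$.

Finally, for stationary mixing noise the rate of Theorem~\ref{Th.2} can be
attained without seeing individual jumps.

\begin{proposition}\label{Pr.1}
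Let $\cQ'$ consist of those $Q\in\cQ$ under which $\xi$ has stationary
increments and $\sum_{i\ge1}\alpha^*(i)\le\tau$. Given $k,r,\varrho,\Pi,\tau$,
there are integers $N=O(n^{1/(2k)})$ and estimates based on
$(y_{i/N})_{0\le i\le nN}$ whose risk is $O(\Psi_n(W^k_r))$ uniformly over
$\cQ'$ and $W^k_r$.
\end{proposition}

This order is optimal, because $Q_0\in\cQ'$.

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th.1}}

Enumerate the estimates as $\wh S_1,\dots,\wh S_\nu$ and fix an index $l$. Let
$e_i$ be the unit vector in the direction of $\wh S_i-\wh S_l$, or zero if this
difference vanishes. It is determined by the observations up to time $n_1$ and
lies in the span of $\phi_2,\dots,\phi_n$, so $|e_i(t)|\le\sqrt{2n}$. Put
$$
Z=\max_i\Bigl|\sum_{j\ge2}(e_i,\phi_j)(\wt\theta_j-\theta_j)\Bigr|\,.
$$
Since $\wh S_*$ minimizes the cost,
$$
\|\wh S_*-S\|^2-\|\wh S_l-S\|^2\le2Z\,\|\wh S_*-\wh S_l\|
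\le2Z\bigl(\|\wh S_*-S\|+\|\wh S_l-S\|\bigr)\,.
$$
Thus $\|\wh S_*-S\|\le\|\wh S_l-S\|+2Z$, and
\begin{equation}\label{hold}
\cR_Q(\wh S_*,S)\le(1+\rho)\,\cR_Q(\wh S_l,S)+4(1+\rho^{-1})\,\E Z^2\,.
\end{equation}

By the decomposition \eqref{dec} of the Appendix, applied on $[n_1,n]$ with
$\ve=1$,
$$
Z\le\|\ov\beta\|+\frac1{n_2}\max_i|X_i|\,,\qquad X_i=\int_{n_1}^ne_i\,\d M^1\,.
$$
As $T(1)\le\sigma^*$, we have
$\E\|\ov\beta\|^2\le\tau(\sqrt{\sigma^*}+\sigma^*)^2/n_2$. A martingale with
jumps bounded by $K$ and predictable variation bounded by $B$ exceeds a level
$x$ with probability at most $\exp(-x^2/(2B+2Kx))$; see \cite{vdG}. For
$\pm X_i$ we can take $B=\sigma^*n_2$ and $K=\sqrt{2n}$. A union bound and
integration give
$$
\E\max_iX_i^2\le C\bigl(\sigma^*n_2\ln(2\nu)+n\ln^2(2\nu)\bigr)\,.
$$
Since $n_2\ge\rho n$, it follows that
$\E Z^2\le C\tau(1+\sigma^*)^2\ln^2(2\nu)/(\rho^2n)$. Substitution in
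\eqref{hold} completes the proof.\qed

\subsection{Proof of Theorem~\ref{Th.2}}

\noindent{\bf Upper bound.} By the triangle inequality, $V(N)\ge V(1)>0$. Hence
there is a largest integer $N_0$ with $V^2(N_0)/n\le d_{N_0}$; we set $N_0=0$
and $V(0)=0$ if there is none. By \eqref{ell},
\begin{equation}\label{N0}
V^2(N_0)/n\le\Psi_n(\Theta)\qquad\mbox{and}\qquad d_{N_0+1}\le\Psi_n(\Theta)\,.
\end{equation}
If $N_0=0$, use the estimate $0$. Otherwise use \eqref{cand} with $n_1=n$,
$\gamma(j)=\Chi_{\{j\le N_0\}}$ and $\ve=2V(N_0)/N_0$. On $\Theta$ one has
$\sum_{j>N_0}\theta_j^2\le d_{N_0+1}$. Lemmas~\ref{Le.A1} and~\ref{Le.A2} now
give the last inequality in \eqref{main}.

\medskip
\noindent{\bf A family of noises.} The density
$p(a)=\cos^2(\pi a/2)\Chi_{\{|a|\le1\}}$ is continuously differentiable and has
Fisher information $\pi^2$. For an integer $q\ge1$ take the normalized Fej\'er
kernel
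$$
K_q(t)=\frac1{2q}\sum_{|l|<q}\Bigl(1-\frac{|l|}q\Bigr)\cos2\pi lt\ \ge0\,.
$$
For any $U$ and the nodes $t_v=U+v/(2q)$, summation of geometric progressions
gives
\begin{equation}\label{repr}
\sum_{v=1}^{2q}\phi_j(t_v)K_q(t-t_v)=\kappa_j\,\phi_j(t)\,,\qquad
\kappa_j=1-\frac{[j/2]}q\ge\frac12\,,\quad j\le q\,.
\end{equation}
By a random polynomial of order $q$ we mean the function
$\sum_{v=1}^{2q}a_vK_q(t-t_v)$, where $U$ is uniform on $[0,1]$, the $a_v$ have
the density $p$, and all these variables are independent. It is centred, and
its distribution is invariant under time shifts. It is bounded by one, by
\eqref{repr} with $j=1$.

Let $0<\delta\le1/4$. Take at most countably many pairs $(g_i,q_i)$, where
$q_i\ge1$ is an integer, each function $g_i$ vanishes in some neighbourhood of
zero, and
\begin{equation}\label{gi}
\sum_i|g_i|\le1\,,\qquad D_i:=\int xg_i(x)\,\Pi(\d x)>0\,.
\end{equation}
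Cut $[0,\infty)$ into intervals at the points of a Poisson process of rate one,
which we call renewals. On each interval, and for each $i$, let $\eta^i_t$ be a
new independent random polynomial of order $q_i$. Put
$$
\lambda_t(x)=1-\delta+\delta\sum_ig_i(x)\,\eta^i_t\ \in[1-2\delta,1]\,,\qquad
F_t(\d x)=\lambda_t(x)\,\Pi(\d x)\,.
$$
Include all these variables in the initial $\sigma$-field. Conditionally on
them, let $\mu$ be a Poisson measure with intensity $F_t(\d x)\,\d t$. With an
independent Brownian motion $w$, define the martingale
\begin{equation}\label{lf}
\xi_t=\varrho\,w_t+\int_0^t\!\!\int x\,
\bigl(\mu(\d s,\d x)-F_s(\d x)\,\d s\bigr)\,.
\end{equation}

Its increments are stationary, and $\HH_1)$ and $\HH_2)$ hold. A renewal makes
the future independent of the past, and an interval of length $u$ contains no
renewal with probability $e^{-u}$. Therefore $\alpha^*(u)\le e^{-u}$ and
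$$
|\mathrm{Cov}(F_t(g),F_{t+u}(g))|\le\delta^2e^{-u}\,\Pi(|g|)^2\,.
$$
Hence $\HH_3)$ holds with $\tau=1$.

\begin{lemma}\label{Le.info}
Let the noise be \eqref{lf}, fix $i$, and let $N\le q_i$. Let
$S=\sum_{j\le N}\theta_j\phi_j$, where the $\theta_j$ are independent and have
continuously differentiable, compactly supported densities with Fisher
informations $I_j$. Then every estimate satisfies
\begin{equation}\label{vT}
\E\|\wh S-S\|^2\ge\sum_{j\le N}\frac1{nG+I_j}\,,\qquad
G=\frac1{D_i^2}\Bigl(\frac{320\,q_i}{\delta^2}+\frac{\Pi(g_i^2)}{1-2\delta}\Bigr)\,.
\end{equation}
If $\varrho>0$, the inequality also holds for every $N$ with $G=\varrho^{-2}$.
\end{lemma}

\begin{proof}
We use the van Trees inequality \cite{GL}: if the observations have a density
continuously differentiable in $\theta$, with centred scores $\ell_j$, then
$\E(\wh\theta_j-\theta_j)^2\ge(\E\ell_j^2+I_j)^{-1}$. Giving the statistician
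additional observations can only decrease the Bayes risk. If the jump part of
\eqref{lf} is revealed, a white noise model remains, and
$\E\ell_j^2=n/\varrho^2$. This proves the last assertion.

For the first assertion we drop the index $i$. Choose a set $A=\{|x|>x_0\}$,
$x_0>0$, outside which $g$ vanishes; then $\Pi(A)<\infty$. Let $\cH$ be
generated by $w$, the renewals, the phases $U$ of $\eta$, all the other
processes $\eta^{i'}$, and the jumps with sizes outside $A$. The coefficients
$a_v$ of $\eta$ are independent of $\cH$. On each renewal interval put
$$
\wt a_v=a_v-z_v(\theta)\,,\qquad
z_v(\theta)=\frac1{\delta D}\sum_{j\le N}\frac{\theta_j\,\phi_j(t_v)}{\kappa_j}\,.
$$
By \eqref{repr},
$$
\wt\eta_t:=\sum_v\wt a_vK_q(t-t_v)=\eta_t-\frac{S(t)}{\delta D}\,.
$$
The process $\eta$ enters the compensator in \eqref{lf} only through the term
$\delta D\int_0^t\eta_s\,\d s$. Consequently
$$
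y_t=\int_0^t\!\!\int_Ax\,\mu(\d s,\d x)-\delta D\int_0^t\wt\eta_s\,\d s+H_t\,,
$$
where $H$ is $\cH$-measurable and does not involve $\theta$.

We may therefore replace $y$ by three observations: $\cH$, the variables
$\wt a_v$ of the intervals meeting $[0,n]$, and the restriction of $\mu$ to
$[0,n]\times A$. Given $\cH$, the last two have the density
$$
\prod p\bigl(\wt a_v+z_v(\theta)\bigr)\ \prod_{(t,x)}\lambda_t(x)\
\exp\int_0^n\!\!\int_A\bigl(1-\lambda_t(x)\bigr)\,\Pi(\d x)\,\d t
$$
with respect to the product of Lebesgue measure and the Poisson law of
intensity $\Pi(\d x)\,\d t$. The first product runs over the intervals and
their nodes, and the second over the points of $\mu$. In $\lambda$ one
substitutes $\eta=\wt\eta+S/(\delta D)$, so that $\lambda$ is affine in
$\theta$ and $\partial\lambda_t(x)/\partial\theta_j=g(x)\phi_j(t)/D$. The
density is thus continuously differentiable in $\theta$, and
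$$
\ell_j=\sum\frac{p'(a_v)}{p(a_v)}\,\frac{\phi_j(t_v)}{\delta D\kappa_j}
+\int_0^n\!\!\int_A\frac{g(x)\,\phi_j(t)}{D\,\lambda_t(x)}\,
\bigl(\mu(\d t,\d x)-F_t(\d x)\,\d t\bigr)\,.
$$
The first term is centred given $\cH$. The second is centred given $\cH$ and
the $a_v$, so the two terms are orthogonal. The expected number of intervals is
$n+1\le2n$, each has $2q$ nodes, and $\phi_j^2/\kappa_j^2\le8$. Hence
\[
\E\ell_j^2\le\frac{32\pi^2nq}{\delta^2D^2}+\frac{n\,\Pi(g^2)}{(1-2\delta)D^2}
\le nG\,.\qedhere
\]
\end{proof}

Let each $\theta_j$, $j\le N$, have the density $p$ rescaled to the interval
$|\theta_j|\le\sqrt{d_N/N}$. This prior is carried by $\Theta$ and has
$I_j=\pi^2N/d_N$. So, for the noise \eqref{lf} and in either case of the lemma,
\begin{equation}\label{cube}
\inf_{\wh S}\sup_{S\in\Theta}\cR_Q(\wh S,S)
\ge\frac1{1+\pi^2}\min\Bigl(d_N\,,\ \frac N{nG}\Bigr)\,.
\end{equation}

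\medskip
\noindent{\bf Choice of $Q_0$.} If $\Pi=0$, take $\xi=\varrho w$. Then
$V(N)\le\varrho\sqrt N$, and \eqref{cube} gives the result. Let $\Pi\ne0$ and put
\begin{equation}\label{D}
\begin{gathered}
h_\ve(x)=\sgn(x)\min(1,|x|/\ve)\,,\\
D(\ve)=\int xh_\ve(x)\,\Pi(\d x)=\int\min(|x|,x^2/\ve)\,\Pi(\d x)\,.
\end{gathered}
\end{equation}
The function $D$ is positive, continuous and non-increasing, and it vanishes at
infinity. For every $i\in\mathbb Z$ with $2^i<D(0+)$ choose $u_i$ such that
$D(u_i)=2^i$. The differences $h_{u_i}-h_{u_{i-1}}$ have the sign of $x$, so
their absolute values telescope to a sum at most one. Also
$\int x(h_{u_i}-h_{u_{i-1}})\,\d\Pi=2^{i-1}$.

Let $g_i$ be this difference, set to zero on so small a neighbourhood of the
origin that $D_i\ge2^{i-2}$. Let $q_i=\lceil2^i/u_i\rceil$. Then \eqref{gi}
holds. Since $h_\ve^2\le xh_\ve/\ve$, we also have
$$
\Pi(g_i^2)\le\Pi(h^2_{u_i})\le D(u_i)/u_i\le q_i\,.
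$$
Define $Q_0$ as the distribution of \eqref{lf} with these pairs and
$\delta=1/4$, and denote its minimax risk on $\Theta$ by $R_0$. Applying
\eqref{cube} with $N=q_i$, and then in the Brownian case, we obtain
\begin{equation}\label{two}
R_0\ge c\min(d_{q_i},D_i^2/n)\qquad\mbox{and}\qquad
R_0\ge c\min(d_N,\varrho^2N/n)
\end{equation}
for all $i$ and $N$, with an absolute constant $c$.

Fix $N$ and let $\ve$ solve $D(\ve)=N\ve$. Choose $i$ with
$2^i<D(\ve)\le2^{i+1}$. Then $u_i>\ve$, whence $q_i\le N$ and $d_{q_i}\ge d_N$.
Moreover $D(\ve)\le8D_i$, so Lemma~\ref{Le.A2} gives
$V(N)\le\varrho\sqrt N+24D_i$. By \eqref{two}, $R_0$ is at least an absolute
multiple of $\min(d_N,V^2(N)/n)$. It remains to maximize over $N$.\qed

\subsection{Proof of Corollary~\ref{Co.1}}

By \eqref{ell}, $n\Psi_n(\Theta)\to\sup_NV^2(N)$. If $\varrho>0$, this supremum
is infinite by \eqref{Vlow}. Let $\varrho=0$. By Lemma~\ref{Le.A2},
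$V(N)\asymp D(\ve)$, where $D(\ve)=N\ve$. As $N\to\infty$, we have $\ve\to0$
and $D(\ve)\to\int|x|\,\d\Pi$. This proves the first assertion.

Further,
$$
D(\ve)=\frac2\ve\int_0^\ve u\,\Pi(|x|>u)\,\d u+\int_\ve^\infty\Pi(|x|>u)\,\d u\,.
$$
In the three cases of \eqref{stable}, $D(\ve)$ has the order $1$, $\ln(1/\ve)$
and $\ve^{1-\alpha}$. Accordingly, $V(N)$ has the order $1$, $\ln N$ and
$N^{1-1/\alpha}$. Substitution in \eqref{ell} gives the stated rates.\qed

\subsection{Proof of Theorem~\ref{Th.3}}

For the grid \eqref{grid} we have $\nu=O(\rho^{-2}\ln^2n)$ and $n_1\sim n$. The
remainder in Theorem~\ref{Th.1} is therefore $O((\ln\ln n)^5/n)$. For large $n$
the grid contains $\beta=k$, and for this value and $S\in W^k_r$,
\begin{equation}\label{pins}
\sum_j(1-\gamma(j))^2\theta_j^2\le\frac r{(\pi\omega)^{2k}}\,,\qquad
\sum_j\gamma^2(j)\le\frac{2k^2\,\omega}{(k+1)(2k+1)}\,.
\end{equation}

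\noindent{\bf Part (i).} For large $n$, the number $N_0$ in \eqref{N0}
satisfies $1\le N_0=O(n^{1/(2k)})$, and $\ell=2V(N_0)/N_0$ lies between
$2V(1)/n$ and $2\sqrt{\sigma^*}$. So the grid contains some
$\omega\in[N_0+1,2N_0+2]$ and some $\ve\in[\ell,2\ell]$. By \eqref{pins},
\eqref{N0} and Lemmas~\ref{Le.A1} and~\ref{Le.A2}, the corresponding estimate
has risk $O(\Psi_n(W^k_r))$. Theorem~\ref{Th.1} gives (i).

\medskip
\noindent{\bf Upper bound in (ii).} Slow variation implies that $\ve_n$ exists
and that
$$
n\ve_n^{4k+2}\asymp\sigma_n^{2k+2}\,,\qquad
\ve_n=n^{-1/(4k+2)+o(1)}\,,\qquad\sigma_n=n^{o(1)}\,.
$$
Put $v_n=\sigma_n/n$ and
$$
\omega_n=\Bigl(\frac{(k+1)(2k+1)\,r}{k\,\pi^{2k}\,v_n}\Bigr)^{\frac1{2k+1}}\,.
$$
Then
\begin{equation}\label{scale}
P_n=\frac k{k+1}\,v_n\omega_n\qquad\mbox{and}\qquad
\omega_n\ve_n^2\asymp\sigma_n\,.
\end{equation}
Splitting the integral $T(\ve)$ into dyadic parts gives
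$$
\frac{\ve\,T(\ve)}{\sigma(\ve)}\le\sum_{i\ge0}2^{-i}\,
\frac{\sigma(2^{i+1}\ve)-\sigma(2^i\ve)}{\sigma(\ve)}\,.
$$
Each term tends to zero with $\ve$. Since $\sigma$ is monotone, bounded and
slowly varying, $\sigma(2^i\ve)\le C(3/2)^i\sigma(\ve)$ for all $i$ and $\ve$.
So the sum tends to zero by dominated convergence, and \eqref{scale} yields
$T^2(\ve_n)/n=o(P_n)$.

The grid contains $\ve_n$ and some $\omega\sim\omega_n$. By Lemma~\ref{Le.A1}
and \eqref{pins}, the risk of the corresponding estimate is at most
$$
(1+o(1))\Bigl(\frac r{(\pi\omega_n)^{2k}}
+\frac{2k^2\,v_n\omega_n}{(k+1)(2k+1)}\Bigr)=(1+o(1))\,P_n\,.
$$
Theorem~\ref{Th.1} transfers this bound to $\wh S_*$.

\medskip
\noindent{\bf Lower bound in (ii).} Fix $0<\delta\le1/4$. We first find, for
all large $n$, a noise in $\cQ$ for which \eqref{vT} holds whenever
$N\le\omega_n$, with
\begin{equation}\label{Gn}
G\le(1+C\delta)/\sigma_n\,,
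\end{equation}
where $C$ does not depend on $\delta$. If $\varrho>0$, then
$\sigma_n\to\varrho^2$ and $\xi=\varrho w$ will do. If $\varrho=0$, use
\eqref{lf} with the single pair
$$
q=\lceil\omega_n\rceil\,,\qquad
g(x)=\frac x{\ve'}\,\Chi_{\{\ve''<|x|\le\ve'\}}\,,\qquad\ve'=\delta^2\ve_n\,.
$$
By slow variation, $\ve''=\ve''_n>0$ can be taken so small that
$B_n:=\int_{\ve''<|x|\le\ve'}x^2\,\d\Pi\sim\sigma_n$. Since
$\int xg\,\d\Pi=B_n/\ve'$ and $\Pi(g^2)=B_n/\ve'^2$, we get
$$
G=\frac{320\,\delta^2q\,\ve_n^2}{B_n^2}+\frac1{(1-2\delta)B_n}\,,
$$
and \eqref{Gn} follows from \eqref{scale}.

The rest is the usual derivation of Pinsker's bound from the van Trees
inequality (see \cite{BL}). Let the variables $\zeta_j$ be i.i.d.\ with
$\E\zeta_j^2=1$ and with a smooth compactly supported density whose Fisher
information is at most $1+\delta$. Put
$$
\theta_j=\zeta_j\sqrt{(1-\delta)\,v_n\bigl((\omega_n/j)^k-1\bigr)}\,,\qquad
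j<\omega_n\,,
$$
and $\theta_j=0$ otherwise. By \eqref{vT} and \eqref{Gn}, with $C\ge1$, the
Bayes risk is at least
$$
\frac{1-\delta}{1+C\delta}\,v_n\sum_{j<\omega_n}\bigl(1-(j/\omega_n)^k\bigr)
\sim\frac{1-\delta}{1+C\delta}\,P_n\,.
$$
The sum $\sum(\pi j)^{2k}\theta_j^2$ has mean $(1-\delta)r+o(1)$, and its terms
are independent and bounded by $O(1/\omega_n)$. By Hoeffding's inequality, the
event $S\notin W^k_r$ has probability at most $e^{-c\omega_n}=o(P_n)$, with
$c=c(\delta,k,r)>0$. By projection we may restrict ourselves to estimates with
values in $W^k_r$. Their loss is bounded on the support of the prior, uniformly
in $n$, so this event contributes $o(P_n)$ to the Bayes risk. Letting
$\delta\to0$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{Th.4}}

Take $n_1=n$. In the block $B_i=\{j:2^i\le[j/2]<2^{i+1}\}$, $i\ge0$, estimate
$\theta_j$ by $\wh\theta_j(\ve_i)$ with $\ve_i=2^{-i(1+2s)/\alpha}$. We bound
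the terms of \eqref{dec} separately. The drift $b$ contributes $O(1/n)$ to the
risk in all the blocks together. The martingale contributes at most
$2^{i+1}\sigma(\ve_i)/n$ in $B_i$.

For the compensator put $f(x)=x\Chi_{\{|x|>\ve_i\}}$, and extend the function
$$
\ov F(u)=\frac1n\sum_{l=0}^{n-1}F_{u+l}(f)\,,\qquad0\le u<1\,,
$$
periodically. Let $h=2^{-i-2}$. The difference $\ov F(u+h)-\ov F(u)$ equals
$1/n$ times the centred sum in $\HH_4)$, apart from a boundary term. That term
is present only for $u\ge1-h$ and is at most $2T(\ve_i)/n$. Hence
$$
\E\|\ov F(\cdot+h)-\ov F\|^2\le C\tau h^{2s}\,T^2(\ve_i)/n\,.
$$
By Parseval's identity the left-hand side is at least
$2\,\E\sum_{j\in B_i}(\ov F,\phi_j)^2$, because $2-2\cos2\pi lh\ge2$ for
$2^i\le l<2^{i+1}$.

Since $\sigma(\ve)\le\ve D(\ve)$ and $T(\ve)\le D(\ve)=O(\ve^{1-\alpha})$, the
martingale and the compensator each contribute $O(2^{i\varkappa}/n)$ in $B_i$.
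Keep the blocks with $2^i\le N$, and estimate $\theta_1$ by $y_n/n$. The risk
is $O(N^{-2k}+N^{\max(\varkappa,0)}/n)$, and the best $N$ gives the upper
bound.

For the lower bound use \eqref{lf} with $\delta=1/4$ and the single pair
$$
q=N\,,\qquad g(x)=c_0N^{-s}\,\sgn(x)\,\Chi_{\{|x|>\ve\}}\,,\qquad
\ve=N^{-(1+2s)/\alpha}\,.
$$
To check $\HH_4)$, put $\Delta_l=\eta_{u+l+h}-\eta_{u+l}$. By Bernstein's
inequality, a random polynomial of order $N$ has derivative at most $2\pi N$ in
absolute value. Thus
$$
\E\Delta_l^2\le4h+\min(2,2\pi Nh)^2\le C(Nh)^{2s}\,.
$$
Given a renewal in $(u+h,u+l)$, the product $\Delta_0\Delta_l$ has mean zero.
Given no such renewal, the marginal distributions of $\Delta_0$ and $\Delta_l$
are unchanged. So $|\E\Delta_0\Delta_l|\le e^{1-l}\,\E\Delta_0^2$. As
$|g|\le c_0N^{-s}$, condition $\HH_4)$ holds for a small absolute constant
$c_0$.

For large $N$ we have $\Pi(g^2)\asymp N$ and
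$$
\int xg\,\d\Pi\ge c_0N^{-s}\ve\,\Pi(|x|>\ve)\asymp N^{\varkappa/2}\,.
$$
By \eqref{cube}, the minimax risk is at least a constant multiple of
$\min(N^{-2k},N^\varkappa/n)$. Take $N\asymp n^{1/(2k+\varkappa)}$ if
$\varkappa>0$, and a fixed large $N$ if $\varkappa<0$.\qed

\subsection{Proof of Proposition~\ref{Pr.1}}

Let $n$ be large, and let $N$ be the odd number among $N_0$ and $N_0+1$. Since
$\E|L_t|$ is non-decreasing in $t$, we have $V(N)\le2V(N_0)$. Let $s_v$ be the
average of $S$ over $[(v-1)/N,v/N]$. On $W^k_r$ one has $|s_v|\le\sqrt r$. The
observed variables
$$
N\bigl(y_{l+v/N}-y_{l+(v-1)/N}\bigr)\,,\qquad0\le l<n\,,
$$
have the distribution function $\Phi(\cdot-s_v)$, where $\Phi$ is that of
$N\xi_{1/N}$. Splitting the jumps at $\ve=2V(N)/N$ and using \eqref{Vlow}, we
get
$$
\E|N\xi_{1/N}|\le\sqrt{\tau\sigma^*}+2T(\ve)+\sqrt{N\sigma(\ve)}
\le A:=\sqrt{\tau\sigma^*}+27\,V(N)\,.
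$$

We estimate $s_v$ by a clipped interquartile mean. Let $\Phi_{n,v}$ be the
empirical distribution function of these variables. Put $K=\sqrt r+4A$,
$\chi(z)=\min(1,(2z-1/2)_+)$ and
$$
\wh s_v=K-\int_{-K}^K\chi(\Phi_{n,v}(x))\,\d x\,.
$$
By Markov's inequality, $\chi(\Phi(x))$ is zero for $x\le-4A$ and one for
$x\ge4A$. Replacing $\Phi_{n,v}$ by $\Phi(\cdot-s_v)$ therefore turns $\wh s_v$
into $s_v+s_*$, where $s_*$ does not depend on $v$. The mixing condition gives
$\Var\,\Phi_{n,v}(x)\le C\tau/n$. As $\chi$ is Lipschitz,
$$
\E(\wh s_v-s_v-s_*)^2\le C\tau K^2/n\,.
$$

Averaging over the cells is a contraction in $\mathcal L_2[0,1]$. On the span
of $\phi_1,\dots,\phi_N$ its singular values are $\sin(\pi l/N)/(\pi l/N)$,
$|l|<N/2$, which are at least $2/\pi$. So there is a unique element of this
span with the cell averages $\wh s_v$. Replace its constant term by $y_n/n$,
which eliminates $s_*$. The risk of this estimate is at most
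$C(d_{N+1}+\tau(K^2+\sigma^*)/n)$, and this is $O(\Psi_n(W^k_r))$ by
\eqref{N0}.\qed

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}

\subsection{Property of the estimates \eqref{cand}}

By \eqref{noise}, $\d y^\ve_t=(S(t)+\beta_t)\,\d t+\d M^\ve_t$, where
$\beta_t=b_t-\int_{|x|>\ve}x\,F_t(\d x)$. The martingale $M^\ve$ has jumps
bounded by $\ve$, and $\d\langle M^\ve\rangle_t\le\sigma(\ve)\,\d t$ by
$\HH_1)$. By $\HH_2)$ the mean of $\beta_t$ is constant, so it is orthogonal to
$\phi_j$ for $j\ge2$. For such $j$ and integers $l\ge0$, $m\ge1$, we obtain
\begin{equation}\label{dec}
\frac1m\int_l^{l+m}\phi_j\,\d y^\ve=\theta_j+(\ov\beta,\phi_j)
+\frac1m\int_l^{l+m}\phi_j\,\d M^\ve\,,
\end{equation}
where $\ov\beta(u)=m^{-1}\sum_{i=0}^{m-1}(\beta_{l+i+u}-\E\beta_0)$. Condition
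$\HH_3)$ gives
$$
\E\|\ov\beta\|^2\le\tau\bigl(\sqrt{\sigma^*}+T(\ve)\bigr)^2/m\,.
$$

\begin{lemma}\label{Le.A1}
For all $Q\in\cQ$ and $S\in\mathcal L_2[0,1]$,
\begin{align*}
\cR_Q^{1/2}(\wh S_{\gamma,\ve},S)
&\le\Bigl(\sum_{j\ge2}(1-\gamma(j))^2\theta_j^2
+\frac{\sigma(\ve)}{n_1}\sum_{j\ge2}\gamma^2(j)\Bigr)^{1/2}\\
&\quad+\sqrt{\frac\tau{n_1}}\,\bigl(3\sqrt{\sigma^*}+T(\ve)\bigr)\,.
\end{align*}
\end{lemma}

\begin{proof}
Apply \eqref{dec} on $[0,n_1]$ and Minkowski's inequality. The martingale terms
are centred with variances at most $\sigma(\ve)/n_1$. Together with the bias
they give the first summand. The terms $\gamma(j)(\ov\beta,\phi_j)$ have total
norm at most $\|\ov\beta\|$. Finally, $\HH_1)$--$\HH_3)$ give
$\E(y_{n_1}/n_1-\theta_1)^2\le4\tau\sigma^*/n_1$.
\end{proof}

\subsection{Property of the function \eqref{V}}

The next lemma is a version of the estimate of Marcus and Rosi\'nski \cite{MR}
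for the first absolute moment of an infinitely divisible variable. We prove it
in the form needed here.

\begin{lemma}\label{Le.A2}
Let $\ell=2V(N)/N$. Then
\begin{equation}\label{Vlow}
N\sigma(\ve)\le40\,V^2(N)\quad\mbox{and}\quad T(\ve)\le10\,V(N)
\qquad\mbox{for }\ \ell\le\ve\le2\ell\,.
\end{equation}
If $\Pi\ne0$ and $\ve$ solves $D(\ve)=N\ve$, with $D$ given by \eqref{D}, then
$$
D(\ve)/10\le V(N)\le\varrho\sqrt N+3D(\ve)\,.
$$
\end{lemma}

\begin{proof}
Put $X=L_{1/N}$, so that $\E|X|=\ell/2$. The characteristic function of $X$ has
modulus $e^{-\psi(u)/N}$, where
$\psi(u)=\varrho^2u^2/2+\int(1-\cos ux)\,\Pi(\d x)$. For $0<u\le1/\ell$,
$$
1-e^{-\psi(u)/N}\le\E(1-\cos uX)\le u\,\E|X|\le1/2\,,
$$
and hence $\psi(u)\le2N\,\E(1-\cos uX)$. Integrate this inequality against
$u^{-2}\,\d u$ over $(0,1/\ell)$. On the right use
$\int_0^\infty(1-\cos ux)u^{-2}\,\d u=\pi|x|/2$, and on the left use
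$1-\cos z\ge z^2/3$ for $|z|\le1$. The result is
\begin{equation}\label{MR}
\varrho^2+\int\min(x^2,\ell|x|)\,\Pi(\d x)\le\frac{3\pi}2N\ell^2\le5N\ell^2\,.
\end{equation}
For $\ell\le\ve\le2\ell$ this gives $\sigma(\ve)\le10N\ell^2$ and
$T(\ve)\le5N\ell$, which is \eqref{Vlow}.

Now let $D(\ve)=N\ve$. By \eqref{MR}, $D(5\ell)\le D(\ell)\le5N\ell$. So
$\ve\le5\ell$ and $D(\ve)\le10V(N)$. Conversely, splitting the jumps of $L$ at
$\ve$ gives
$$
V(N)\le\varrho\sqrt N+2T(\ve)+\Bigl(N\int_{|x|\le\ve}x^2\,\Pi(\d x)\Bigr)^{1/2}\,.
$$
Here $T(\ve)\le D(\ve)$, and the last term is at most
$\sqrt{N\ve D(\ve)}=D(\ve)$.
\end{proof}

\end{document}
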